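# On the Solvability of Undirected k-pair Networks — Equivalent Subnetworks of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider undirected networks with unit-capacity edges, $K$ of which are incident with terminals. We prove that every such network contains, as a system of edge-disjoint paths, a network with $K^{O(K)}$ edges that supports exactly the same rates. This holds both for fractional routing and for arbitrary block codes, linear or not. If a factor $1+\varepsilon$ in rate may be lost, then $(K/\varepsilon)^{O(\varepsilon^{-1}\log K)}$ edges suffice. As a result, every member of the minimum available family for $k$ undirected unit-rate pairs has $k^{O(k)}$ edges, under routing as well as under coding. The routing family, which Cai, Letaief, Fan and Feng asked for, can therefore be computed from $k$.

## I. INTRODUCTION

Cuts determine the capacity of a directed multicast network with coding [3], and of an undirected network with two commodities [4]. For $k$ independent unicast sessions they do not. One may then try to describe the solvable networks by the configurations that they must contain.

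Cai, Letaief, Fan and Feng [1], and independently Wang and Shroff [2], did this for two unit-rate pairs in a directed acyclic network. Such a network is solvable exactly when it contains one of four small networks. A list of this kind is called a *minimum available family* in [1]. That paper closes by asking for the family of undirected $k$-pair networks under fractional routing.

At the time, coding was conjectured to be no better than fractional routing in undirected networks [5], [6]. The conjecture has since been refuted [7]. Routing and coding must therefore be treated as separate questions, and a reduction that preserves multicommodity flows is not known to preserve coding rates.

That both families are finite can be deduced from the immersion theorem of Robertson and Seymour [8]. Graph minors are used in a similar way in [9] for topologies with a coding advantage. Such arguments give no bound on the members and no procedure for finding them. Nor do they exclude an infinite increasing sequence of capacity regions for a fixed $k$.

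Explicit bounds are known for related problems. Let $K$ be the number of edges at the terminals.

- All terminal cuts can be preserved by a graph with $O(K^3)$ nodes [10].
- Chuzhoy [11] preserves multicommodity flows within a factor 68 on $K^{O(\log\log K)}$ nodes. Exact preservation of flows is impossible with a bound in the number of terminals alone [12]; see also [13].
- Chekuri and Chuzhoy [14] find a small topological minor that keeps the treewidth within a polylogarithmic factor.
- For acyclic multicast, the number of coding nodes can be bounded independently of the network [15].

The graphs of [10] and [11] are obtained by merging nodes. They need not occur in the given network, so they do not bound the members of an available family.

In this paper we show that every undirected unit-capacity network *contains* a network with $K^{O(K)}$ edges that can reproduce all its communication at no loss of rate (Theorem 3.8). The size falls to quasi-polynomial in $K$ if a fixed factor $1+\varepsilon$ may be lost. The reproduction uses time sharing, so it applies to fractional routing and to codes of unrestricted block length. We obtain an explicit bound for both minimum available families and a procedure that computes the routing family. We also find that, with unit-capacity terminal edges, only finitely many capacity regions occur for each $k$.

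The proof has three steps. First, we partition the non-terminal nodes into few *rich* sets, each holding many connected subgraphs that are well linked to its boundary. Second, we thin each rich set to polynomial size while keeping many such subgraphs. Third, we show that the thinned set can do the work of a single node.

Section II fixes the model. Section III carries out the three steps, Section IV applies them to solvability, and Section V discusses what remains open.

## II. PRELIMINARIES

### A. Networks, Containment, and Emulation

A *network* $\mathcal N=(V,E,T)$ is a finite undirected multigraph without loops, with a set $T$ of *terminals*. The other nodes are *relays*. Each edge has unit capacity, shared by its two directions. We write $K$ for the number of edges with an end in $T$, and assume $K\ge2$. A path may consist of a single node.

*Definition 2.1:* Let $\mathcal N$ and $\mathcal N'$ have the same terminals. A *placement* of $\mathcal N'$ in $\mathcal N$ maps nodes to nodes, fixing the terminals, and maps each edge to a walk between the images of its ends. The *load* of an edge of $\mathcal N$ is the number of times these walks traverse it.

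1) $\mathcal N$ *contains* $\mathcal N'$ if some placement is injective on nodes and its walks are edge-disjoint paths.
2) $\mathcal N$ *$\rho$-emulates* $\mathcal N'$ if some finite list of placements has average load at most $\rho$ on every edge.

Containment is the undirected counterpart of Definition 3.1 of [1], and is called immersion in graph theory. It is transitive, and it implies 1-emulation.

### B. The Undirected k-pair Problem

A *$k$-pair network*, $k\geq 2$, has terminals $s_1,t_1,\dots,s_k,t_k$, each incident with one edge. Thus $K\le2k$. These are the information edges of [1]. Attaching such edges to arbitrary source and sink nodes does not affect rates that are at most one.

A *code* of length $n>0$ is a fixed finite schedule of transmissions. Each transmission sends a symbol from a fixed finite alphabet across an edge. The symbol is a function of the sender's own message, if it has one, and of the symbols it has already received. On every edge, the product of the alphabet sizes over both directions is at most $2^n$. The code *achieves* $r=(r_1,\dots,r_k)$ if the message of $s_i$ has at least $2^{nr_i}$ values and is always recovered at $t_i$.

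A *fractional routing* achieves $r$ if it assigns total weight $r_i$ to $s_i$-$t_i$ paths, for each $i$, with total weight at most one on each edge. Under either scheme, the *capacity region* is the closure of the set of achievable vectors. The network is *available* if $(1,\dots,1)$ is achievable.

*Proposition 2.2:* Suppose that $\mathcal N$ $\rho$-emulates $\mathcal N'$. If $r$ is achievable in $\mathcal N'$ by coding, or by fractional routing, then $r/\rho$ is achievable in $\mathcal N$ by the same means.

*Proof:* Let the list have $m$ placements. Run one copy of a code of length $n$ for each placement, on separate messages. Each node's computations are done at its image, and symbols are forwarded along the walks. This is a code of length $\rho mn$ whose $i$th message has at least $2^{mnr_i}$ values. For routing, map the paths by each placement and divide their weights by $\rho m$. ∎

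### C. Linked Pieces and Hubs

Let $S$ be a set of relays. Write $\mathcal N[S]$ for the induced graph, $E(S)$ for its edges, and $\partial S$ for the set of edges with exactly one end in $S$. Put $b(S)=|\partial S|$. The end of $a\in\partial S$ that lies in $S$ is its *port* $p(a)$.

Fix $S$ with $z=b(S)\ge1$. For $X\subseteq S$, let $e(X)$ count the edges between $X$ and $S\setminus X$. Let $\kappa(X)$ count the edges of $\partial S$ whose ports are outside $X$. Then
$$b(X)=z-\kappa(X)+e(X),\qquad b(S\setminus X)=\kappa(X)+e(X).\tag{1}$$

For $\rho\ge1$, a set $U\subseteq S$ is *$\rho$-linked* if
$$\rho\, e(X)\ge\kappa(X)\quad\text{whenever } U\subseteq X\subseteq S.$$
By the Max-flow Min-cut Theorem, this means that every $a\in\partial S$ can send one unit from $p(a)$ to $U$ inside $\mathcal N[S]$, with total load at most $\rho$ on each edge. For $\rho=1$ the flow can be taken to be $z$ edge-disjoint paths, and the condition reads $b(X)\ge z$.

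A *piece* is a connected subgraph of $\mathcal N[S]$, possibly a single node. It is $\rho$-linked if its node set is. We call $S$ *$(\rho,M)$-rich* if it has a list of $M$ pairwise edge-disjoint $\rho$-linked pieces. A piece without edges may be repeated, so one $\rho$-linked node makes $S$ rich.

*Definition 2.3:* The set $S$ is a *$\rho$-hub* if there is a probability distribution $\mu$ on $S$ with the following property. Each $a\in\partial S$ has its own flow in $\mathcal N[S]$ that delivers $\mu(x)$ from $p(a)$ to every $x\in S$, and these flows together put load at most $\rho$ on each edge.

A *spider* in $S$ consists of a center $x\in S$ and, for each $a\in\partial S$, a path in $\mathcal N[S]$ from $p(a)$ to $x$. These paths, called *legs*, may overlap. Given nonnegative lengths $\ell$ on $E(S)$, let $d$ be the distance in $\mathcal N[S]$, and set
$$L=\sum_{f\in E(S)}\ell(f),\qquad F(x)=\sum_{a\in\partial S}d(p(a),x).$$

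The following is an instance of the usual duality between congestion and length; see, e.g., [16].

*Proposition 2.4:* If $\mathcal N[S]$ is connected, the following are equivalent.

1) $S$ is a $\rho$-hub.
2) Some finite list of spiders has average load at most $\rho$ on every edge.
3) For every $\ell\ge0$ there is an $x\in S$ with $F(x)\le\rho L$.

*Proof:* Given the flows, decompose them into paths and draw a center from $\mu$. For each $a$, draw a path ending at that center, in proportion to its weight. This gives a random spider with expected loads at most $\rho$. Conversely, a random spider defines such flows. Minimizing the largest expected load is a rational linear program, so an optimal distribution is uniform on a finite list. Hence 1) and 2) are equivalent.

The least total length of a spider with center $x$ is $F(x)$. The equivalence with 3) is therefore the minimax theorem for the game in which one player picks a spider and the other an edge. ∎

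## III. NETWORK STRUCTURE ANALYSIS

Components without terminals can be deleted. We therefore assume that $b(S)\ge1$ for every nonempty set $S$ of relays.

### A. Decomposition into Rich Sets

*Lemma 3.1:* Let $M\ge1$, $0\le\delta\le1$ and $\rho=1+\delta$. The relays can be partitioned into at most $(K+2M)^D$ sets that are $(\rho,M)$-rich and have at most $K$ boundary edges each. Here $D=K$ if $\delta=0$, and $D=\lceil 8\delta^{-1}\ln K\rceil$ if $\delta>0$.

*Proof:* Put $\theta=1-\delta/8$. We show that a set with boundary size $z_0$ can be partitioned into at most $z_0+2M$ sets, each of which either is rich with boundary size at most $z_0$, or has boundary size less than $\theta z_0$. The lemma follows by applying this repeatedly to the parts that are not rich. After $D$ rounds such a part would have boundary size less than one.

Suppose that the current set $S$ has a partition into nonempty sets $X,Y$ with $b(X)<b(S)$ and $b(Y)\le b(S)/2$. Then set $Y$ aside and continue with $X$. This happens fewer than $z_0$ times, and each $Y$ has $b(Y)<\theta z_0$.

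Let $S$ now be the set that remains, and let $z=b(S)\le z_0$. The graph $\mathcal N[S]$ is connected, since otherwise a further step would be possible. If $S$ is rich we are done, so suppose that it is not.

A nonempty set that is not $\rho$-linked lies in some $X\subseteq S$ with $\rho e(X)<\kappa(X)$. By (1), $b(X)<z$ and $b(S\setminus X)<2\kappa(X)$. No further step is possible, so $\kappa(X)>z/4$. Consequently
$$b(X)<z-\frac{\delta}{1+\delta}\,\kappa(X)\le\theta z.\tag{2}$$

Next we cover $S$ by fewer than $2M$ sets that are not $\rho$-linked. Take a rooted spanning tree of $\mathcal N[S]$. A *branch* is a node $v$ together with the complete subtrees at some of its children. While the tree is $\rho$-linked, choose a minimal $\rho$-linked branch, and delete all its nodes except $v$.

The chosen branch is not a single node, because $S$ is not rich. Its nodes are therefore covered by two smaller branches: the subtree at one child, and the remainder. Neither is $\rho$-linked. The chosen branches are edge-disjoint, so there are fewer than $M$ of them. Together with the final tree, the smaller branches give the required cover.

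Enlarge each set of this cover to a set satisfying (2). For any two sets,
$$b(X\setminus Y)+b(Y\setminus X)\le b(X)+b(Y).$$
Thus, if two sets overlap, their intersection can be removed from one of them without increasing its boundary size. Repeating this turns the cover into a partition of $S$ into fewer than $2M$ sets, each with boundary size less than $\theta z$. ∎

### B. Thinning a Rich Set

We use the following theorem of Chekuri and Chuzhoy.

*Theorem 3.2 ([14]):* There is an absolute constant $C_0$ with the following property. Let $A_1,B_1,A_2,B_2$ be disjoint node sets of an undirected graph, with $|A_i|=|B_i|\le t$. Suppose that for each $i=1,2$ there are $|A_i|$ node-disjoint paths from $A_i$ to $B_i$. Then these two path systems can be chosen so that their union has at most $C_0t^4$ nodes of degree three or more.

We need a version for many systems of edge-disjoint paths. A *request of size $t$* is a pair of lists of $t$ nodes each, with repetitions allowed. A graph *meets* the request if it has $t$ edge-disjoint paths that join the entries of the first list to those of the second, in some one-to-one fashion. The proof below classifies edges by what prevents their deletion and what prevents their contraction, as is done for connectivities in matroids [17].

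*Lemma 3.3:* Suppose that a graph $G$ meets each of $q$ requests of size at most $t$. Regard the listed nodes as terminals. Then $G$ contains a graph with $O(q^2t^4)$ edges that meets each of these requests.

*Proof:* Attach a new pendant edge for every entry of every list, and form the line graph. Call its nodes that represent pendant edges *marked*. Request $i$ gives two sets $A_i,B_i$ of marked nodes that are joined by $|A_i|$ node-disjoint paths. All these sets are disjoint.

Delete and contract edges of the line graph for as long as each of the $q$ pairs remains joined in this way, never merging two marked nodes. Let $J$ be the resulting graph. It is simple, so it has $O(q^2t^2)$ edges with two marked ends.

For any other edge $f$ of $J$, deleting $f$ destroys some pair $i$, and contracting $f$ destroys some pair $j$. Thus $f$ belongs to every path system for $i$. In every path system for $j$, the ends of $f$ lie on two different paths, since otherwise that system would survive the contraction. In particular $i\ne j$.

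Fix $i$ and $j$, and choose their systems in $J$ by Theorem 3.2. Their union has maximum degree at most four. An unmarked end of $f$ is incident with $f$ and with two edges of the system for $j$, so it has degree at least three in the union. Hence at most $4C_0t^4$ edges belong to this choice of $(i,j)$. Therefore $J$ has $O(q^2t^4)$ edges.

After the pendant edges are discarded, each node of $J$ represents a connected subgraph of $G$. These subgraphs are edge-disjoint. For each edge of $J$, select a node common to the two corresponding subgraphs. For each marked node of $J$, select in its subgraph the node at which the pendant edge was attached.

In a subgraph with $s\ge1$ selections, take a minimal tree through the selected nodes. Cut it at its selected nodes and its branching nodes into fewer than $2s$ paths. Replace each of these paths by one edge. The resulting graph is contained in $G$ and has $O(q^2t^4)$ edges. Node-disjoint paths of $J$ pass through different trees, so they give edge-disjoint paths in this graph. All the requests are therefore met. ∎

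A request does not control which node is joined to which, so Lemma 3.3 need not keep a given piece connected. We overcome this with requests built from a Hadamard matrix. They force every small cut to leave most of the pieces' designated nodes together.

*Lemma 3.4:* Let $S$ be $(\rho,M)$-rich with $b(S)=z$. Suppose that $M$ is a power of two and $M\ge R(2z^4+1)$ for a positive integer $R$. Then $\mathcal N[S]$ contains, with the ports as terminals, a connected graph $H$ with $O(z^4M^6)$ edges. With the same boundary edges attached, $H$ has $R$ pieces that are $\rho$-linked, and no edge lies in more than two of them.

*Proof:* Let $U_1,\dots,U_M$ be the given pieces. We define two kinds of requests.

Fix $i$, and consider the supply vectors in $[0,1]^{\partial S}$ that can be sent from the ports to $U_i$ with loads at most one. By the integrality of flows, they form a polytope with 0-1 vertices. This polytope contains $(1/\rho,\dots,1/\rho)$. By Carathéodory's theorem, that vector is a convex combination of at most $z+1$ vertices.

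Each of these vertices is realized by edge-disjoint paths from some of the ports to $U_i$. Their two lists of ends form a request of the first kind. List all their ends in $U_i$, with repetitions if necessary, as
$$Z_i=(w_{i,1},\dots,w_{i,2z^2}).$$

For the second kind, take an $M\times M$ Hadamard matrix. For every row $\sigma\in\{\pm1\}^M$ and every $j\le2z^2$, form a request of size $M$ as follows. If $\sigma_i=1$, put $w_{i,1}$ in the first list and $w_{i,j}$ in the second. If $\sigma_i=-1$, do the opposite. This request is met by taking one path in each $U_i$.

There are $O(z^2M)$ requests, all of size at most $M$, and every port occurs in one of them. Let $H$ be given by Lemma 3.3. From now on $e(X)$ is computed in $H$. The requests of the first kind give
$$\rho\, e(X)\ge\kappa(X)\quad\text{if $X$ contains all the entries of some } Z_i.\tag{3}$$

For a node set $X$ and an index $j$, define $y\in\{0,\pm1\}^M$ by
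$$y_i=\mathbf 1_X(w_{i,1})-\mathbf 1_X(w_{i,j}).$$
The requests of the second kind give $|\langle\sigma,y\rangle|\le e(X)$ for every row $\sigma$. Since $\sum_\sigma\langle\sigma,y\rangle^2=M\|y\|^2$, at most $e(X)^2$ entries of $y$ are nonzero. Say that $X$ *splits* $Z_i$ if it contains some but not all of its entries. Summing over $j$,
$$X\text{ splits at most } 2z^2e(X)^2\text{ of the lists } Z_i.\tag{4}$$

By (4), each $Z_i$ lies in one component of $H$. By (3), that component contains all the ports. Delete the other components.

Take a closed walk that traverses every edge of $H$ exactly twice. Order the indices $i$ by the first visit to $w_{i,1}$, and form $R$ consecutive groups of $2z^4+1$ indices. For each group, the part of the walk between its first and last such visits is a piece. No edge lies in more than two of these pieces.

Let $X$ contain one of them. If $e(X)\ge z$, then $\rho e(X)\ge\kappa(X)$. Otherwise $X$ meets $2z^4+1$ of the lists and, by (4), splits at most $2z^4$. It then contains a whole list, and (3) applies. Thus each new piece is $\rho$-linked. ∎

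### C. Many Linked Pieces Make a Hub

The first statement is an approximate one. Averaging flows over several linked targets is the idea behind the witnesses of Chuzhoy [11].

*Lemma 3.5:* Let $\mathcal N[S]$ be connected, with $b(S)=z$. Suppose that it has $R$ pieces that are $\rho$-linked, with each edge in at most two of them. Then $S$ is a $(\rho+2z/R)$-hub.

*Proof:* Given $\ell$, some piece $U$ has total length at most $2L/R$. The flow to $U$ shows that $\sum_a d(p(a),U)\le\rho L$. Hence $F(x)\le\rho L+2zL/R$ for every node $x$ of $U$. Apply Proposition 2.4. ∎

When $\rho=1$, the error term can be removed altogether. We begin with the case of parallel paths that are repeatedly connected to one another. The potential used here is familiar from the analysis of averaging processes, as in [18].

*Lemma 3.6:* Let $\partial C=\{a_1,\dots,a_c,a'_1,\dots,a'_c\}$. Suppose that $\mathcal N[C]$ has edge-disjoint paths $P_j$ from $p(a_j)$ to $p(a'_j)$, for $1\le j\le c$. Put $m=14c^4$. Suppose also that $C$ contains disjoint sets $D_1,\dots,D_{2m}$, each inducing a connected graph, and that every $P_j$ visits all of them in this order without returning to an earlier one. Then $C$ is a 1-hub.

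*Proof:* Start one unit of commodity $j$ along $P_j$. At each position, $P_j$ will carry a probability vector $x_j\in\mathbb R^c$ of commodities. We shall make every $x_j$ equal to $u=(1/c,\dots,1/c)$.

Call $P_i$ and $P_j$ *adjacent* in $D_s$ if they are joined by a path in $\mathcal N[D_s]$, possibly trivial, that uses no edge of $P_1,\dots,P_c$. This adjacency graph is connected. Along a joining path we can transfer a vector $y$ with entry sum zero, sending negative entries in the reverse direction. The transfer subtracts $y$ from $x_i$, adds it to $x_j$, and puts load $\|y\|_1$ on the joining path.

In each of $D_1,\dots,D_{m-1}$, choose an adjacent pair that maximizes $\gamma=\|x_i-x_j\|_2$. Transfer $(x_i-x_j)/2$, which needs load at most one. The potential
$$\Phi=\sum_j\|x_j-u\|_2^2$$
falls by $\gamma^2/2$. Before the transfer, $u$ is the average of the $x_j$, and any two of them are within $c\gamma$ of each other. So $\Phi\le c^3\gamma^2$, and each step multiplies $\Phi$ by at most $1-1/(2c^3)$.

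Initially $\Phi\le c$. On entering $D_m$ we therefore have $\Phi\le c^{-6}$, and every entry of every $x_j$ is within $c^{-3}$ of $1/c$.

In $D_m$, take a spanning tree of the adjacency graph. For each tree edge $ij$, let $I$ be the side that contains $i$. Transfer $\sum_{g\in I}(x_g-u)$ from $P_i$ to $P_j$, where the $x_g$ are the vectors on entering $D_m$. After all these transfers, every path carries $u$.

Each transferred vector has entries of absolute value at most $c^{-2}$. The joining paths thus carry total load at most $(c-1)/c$. In whatever order a path meets its transfers, its entries stay within $c^{-3}+(c-1)c^{-2}\le1/c$ of $1/c$. They therefore remain nonnegative.

Let $w_j$ be the last node of $P_j$ in $D_m$, and stop the flow there. Each $a_i$ has now delivered $1/c$ to each $w_j$. Do the same from $a'_1,\dots,a'_c$, moving backwards through $D_{2m},\dots,D_{m+1}$ and stopping at the same nodes. The two constructions use disjoint sets of edges, and all loads are at most one. ∎

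*Theorem 3.7:* Let $\mathcal N[S]$ be connected, with $b(S)=z$. Suppose that it has at least $100z^6$ pieces that are 1-linked, with each edge in at most two of them. Then $S$ is a 1-hub.

*Proof:* Suppose not. By Proposition 2.4, there are lengths with $F(x)>L$ for all $x\in S$. We use them to find a set $C$ as in Lemma 3.6. Below, "piece" means one of the given pieces.

*1) Heights.* Let $U$ be a piece of least total length $\tau$. Define the *height* of a node by $h(v)=d(v,U)$. Choose edge-disjoint paths $P_a$ from $p(a)$ to $U$, for $a\in\partial S$. Direct them towards $U$ and call them *lanes*.

The *excess* of a lane edge from $u$ to $v$ is $\ell(uv)-h(u)+h(v)$. The excess of any other edge of $E(S)$ is its length. All excesses are nonnegative, and their sum is $L-\sum_a h(p(a))$. For $x$ in $U$ we have $L<F(x)\le\sum_a h(p(a))+z\tau$. Hence
$$\text{the total excess is less than } z\tau,\tag{5}$$
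and in particular $\tau>0$.

Call a level $\lambda>0$ *regular* if no node has height $\lambda$, and every edge of $E(S)$ that crosses this level is a lane edge directed downwards. An edge of any other kind spans an interval of heights no longer than its excess. By (5), every interval of positive levels of length $z\tau$ contains a regular level. Each lane crosses a regular level at most once. So at most $z$ edges, and at most $2z$ pieces, cross it.

Consider a *slab* $\{v:\alpha\le h(v)<\beta\}$, where $\beta$ is regular and $\alpha$ is regular or zero. Each lane meets it in at most one subpath. By (5), the edges inside it have total length at most $z(\beta-\alpha)+z\tau$. Every piece has length at least $\tau$, and every edge lies in at most two pieces. Adding the pieces that cross the two levels, we find that
$$\text{at most } 2z(\beta-\alpha)/\tau+6z\text{ pieces meet the slab.}\tag{6}$$

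*2) A high node is reached from at most half of the boundary.* Let $\Gamma(v)$ be the set of $a\in\partial S$ such that some path in $\mathcal N[S]$ from $p(a)$ to $v$ traverses no lane edge backwards.

On such a path, the length of each edge is at most its drop in height plus twice its excess. Thus for $a\in\Gamma(v)$,
$$d(p(a),v)\le h(p(a))-h(v)+2z\tau.$$
For every other $a$, going through $U$ gives $d(p(a),v)\le h(p(a))+h(v)+\tau$. Since $\sum_a h(p(a))\le L$, it follows that
$$L<F(v)\le L+2z^2\tau+\bigl(z-2|\Gamma(v)|\bigr)h(v).$$
Fix a regular level $\lambda_0\in[2z^2\tau,3z^2\tau]$. The last inequality shows that $|\Gamma(v)|\le z/2$ whenever $h(v)>\lambda_0$.

*3) Most pieces lie in at most two sets.* For $B\subseteq\partial S$, define the *class*
$$C_B=\{v: h(v)>\lambda_0,\ \Gamma(v)=B\}.$$
The set $\Gamma$ is the same at both ends of a non-lane edge, and it can only grow along a lane. Hence it changes on at most $z^2$ edges. By (6), at most $12z^3$ pieces have a node below $\lambda_0$. So all but at most $14z^3$ pieces lie within a single class each.

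Regard $a$ as the first edge of $P_a$. Then every edge of $\partial C_B$ belongs to a lane. A lane that meets $C_B$ does so in one subpath, and contributes exactly two edges to $\partial C_B$. Moreover, $P_a$ can meet $C_B$ only if $a\in B$. For a nonempty class, therefore,
$$b(C_B)\le2|B|\le z.$$

If $C_B$ contains a piece, then $b(C_B)\ge z$, because the piece is 1-linked. In that case $|B|=z/2$, and the lanes that meet $C_B$ are exactly those indexed by $B$. Along one lane, $\Gamma$ takes at most one value of size $z/2$. Distinct classes that contain pieces thus have disjoint index sets, and there are at most two of them.

One such class $C$ contains at least $(100z^6-14z^3)/2\ge43z^6$ pieces. Exactly $c=z/2$ lanes pass through it, and they account for all of $\partial C$.

*4) The class $C$ is a hub.* Choose regular levels $\lambda_0<\lambda_1<\cdots$ with consecutive differences between $z\tau$ and $2z\tau$. By (6), each slab between consecutive levels meets at most $10z^2$ pieces. Going upwards, collect these slabs into groups. Close a group as soon as its union contains a piece that lies in $C$.

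Every piece in $C$ meets a closed group. A piece in $C$ that meets a given group either meets its top slab or crosses one of the two levels bounding the rest of the group. So each group meets at most $10z^2+4z\le14z^2$ of these pieces. There are therefore at least $3z^4\ge28c^4$ closed groups.

Intersect a closed group with $C$, and let $D$ be a component of the induced graph that contains a piece. Then $b(D)\ge z=2c$. All edges of $\partial D$ belong to the $c$ lanes, and each lane contributes at most two. Hence all $c$ lanes visit $D$. They visit the sets $D$ of the different groups in order of decreasing height. By Lemma 3.6, $C$ is a 1-hub.

Finally, take $z$ edge-disjoint paths that start with the edges of $\partial S$ and lead to a piece in $C$. Stop each of them when it first enters $C$. They end with the $z$ distinct edges of $\partial C$ and use no edge of $E(C)$. Following them by the hub flows of $C$ shows that $S$ is a 1-hub, a contradiction. ∎

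The three steps combine into the main structural result.

*Theorem 3.8:* Let $\mathcal N$ be an undirected unit-capacity network with $K\ge2$ edges incident with terminals.

1) $\mathcal N$ contains a network with $K^{O(K)}$ edges that 1-emulates $\mathcal N$.
2) For $0<\varepsilon\le1$, $\mathcal N$ contains a network with $(K/\varepsilon)^{O(\varepsilon^{-1}\log K)}$ edges that $(1+\varepsilon)$-emulates $\mathcal N$.

The implied constants are absolute.

*Proof:* For 1), put $\delta=0$ and $R=100K^6$. For 2), put $\delta=\varepsilon/2$ and $R=\lceil2K/\delta\rceil$. Let $M$ be the least power of two with $M\ge R(2K^4+1)$.

Partition the relays by Lemma 3.1. For each part $S$, replace $\mathcal N[S]$ by the graph $H_S$ of Lemma 3.4. Keep the terminals and all edges that do not lie inside a part. The resulting network $\mathcal N'$ is contained in $\mathcal N$. It has at most
$$K+(K+2M)^D\cdot O(K^4M^6)$$
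edges, with $D$ as in Lemma 3.1. This gives the two size bounds.

In case 1), each $H_S$ is a 1-hub by Theorem 3.7. In case 2), each is a $(1+\varepsilon)$-hub by Lemma 3.5. Take a list of spiders for each $H_S$ by Proposition 2.4.

Every choice of one spider from each list gives a placement of $\mathcal N$ in $\mathcal N'$. All nodes of $S$ go to the center of its spider, and edges inside $S$ go to trivial walks. Any other edge goes to itself, extended by the appropriate leg at each end that is a relay. Over all choices, the average load inside $H_S$ is that of its list of spiders, and every other edge has load one. ∎

## IV. SOLVABILITY ANALYSIS

### A. Capacity Regions

Containment gives emulation in one direction, and Theorem 3.8 gives it in the other. Proposition 2.2 now yields the following theorem.

*Theorem 4.1:* Let $\mathcal N$ be an undirected $k$-pair network with unit capacities.

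1) $\mathcal N$ contains a network with $k^{O(k)}$ edges that has exactly the same achievable rate vectors under fractional routing, and exactly the same under coding.
2) For $0<\varepsilon\le1$, $\mathcal N$ contains a network with $(k/\varepsilon)^{O(\varepsilon^{-1}\log k)}$ edges that achieves $r/(1+\varepsilon)$ whenever $\mathcal N$ achieves $r$, under either scheme.

In particular, coding and branching are needed at no more than $k^{O(k)}$ nodes of $\mathcal N$. These nodes can be chosen once for all rate vectors. Every other node only forwards symbols along fixed edge-disjoint paths.

*Corollary 4.2:* For each $k$, undirected $k$-pair networks with unit capacities, including the information edges, have at most $2^{k^{O(k)}}$ different capacity regions under coding. The same holds under fractional routing.

*Proof:* Up to isomorphism and isolated relays, there are $2^{k^{O(k)}}$ networks of the size in Theorem 4.1, part 1). ∎

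*Remark 4.3:* The proof of Proposition 2.2 only repeats a code and forwards its symbols. It therefore preserves vector linearity over a given field, and it preserves vanishing error probability. It also applies to multicast and other demands among the terminals. The same subnetwork serves all these variants.

### B. The Minimum Available Families

Fix one of the two schemes, fractional routing or coding. Call an available network *minimal* if it has no isolated relay and contains no available network with fewer edges. The minimal $k$-pair networks, up to isomorphism, form the *minimum available family* $\mathcal F_k$.

*Theorem 4.4:* Consider undirected $k$-pair networks with unit capacities and unit rates. Under either scheme, a network is available if and only if it contains a member of $\mathcal F_k$, and every member has $k^{O(k)}$ edges. Under fractional routing, there is an algorithm that lists $\mathcal F_k$ on input $k$.

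*Proof:* A network that contains an available network is available by Proposition 2.2. Conversely, among the available networks contained in a given available network, take one with the fewest edges and delete its isolated relays. It is minimal, because containment is transitive.

By Theorem 4.1, a minimal network contains an available network with $k^{O(k)}$ edges. It cannot itself have more edges than that.

For the last claim, enumerate all networks within this bound. Availability under fractional routing is a linear program, and containment can be tested by exhaustive search. ∎

The exact subnetwork can also be found efficiently.

*Algorithm 4.5:* (Finding an equivalent subnetwork.)

*Input:* An undirected unit-capacity network $\mathcal N$.

*Output:* A network as in Theorem 3.8, part 1).

(1) Delete the components without terminals. Choose $M$ as in Theorem 3.8, and start with all relays in one part.

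(2) Take an unfinished part. If it is disconnected, split it into its components. Otherwise test whether it has a 1-linked node and, if not, run the spanning tree procedure of Lemma 3.1. If a 1-linked node or $M$ such pieces are found, declare the part finished. If not, split it by the cover obtained there. Repeat until all parts are finished.

(3) For each part, form the requests of Lemma 3.4. Replace the part by the graph obtained from the deletions and contractions of Lemma 3.3.

*End.*

Each split gives at most $K+2M$ parts, all with smaller boundary, so the size bound is unchanged. There are fewer than $|V|$ splits, and $M$ is polynomial in $K$. Since $\rho=1$, each piece needs just one request of the first kind. Every test is a maximum flow computation. The running time is therefore polynomial in the input size, with an exponent independent of $K$.

For fixed $k$, availability under coding can then be read from a finite table indexed by the output. Our argument shows that this table exists, but it does not compute its entries.

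## V. CONCLUSIONS AND DISCUSSIONS

An undirected unit-capacity network can be replaced, at no loss of rate, by a subnetwork whose size is bounded explicitly in terms of its terminal capacity. The characterization by finitely many configurations, found in [1], [2] for two directed pairs, thus holds with an explicit size bound for any number of undirected pairs. It holds for nonlinear coding as well as for fractional routing. For routing, this answers the closing question of [1] in the form of a size bound and a procedure. We have not written out the lists.

We have not shown that either bound in Theorem 3.8 is optimal. It would be interesting to know whether a contained network of polynomial size suffices for each fixed $\varepsilon$. The quasi-polynomial bound arises because Lemma 3.4 needs polynomially many pieces, which costs a polynomial factor in each round of Lemma 3.1.

A hub imitates one node by processing different copies of a code at different places. Our results therefore say nothing about scalar codes or a fixed alphabet. The proofs also use edges in both directions, so they do not address the directed 3-pair question of [1].
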